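\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{{\rm E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Et}{\mathcal{E}_t}
\newcommand{\var}{{\rm Var}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\im}{Im}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Estimating the Periodicity of a Stationary Time Series\\ by Counting Its Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest estimate of the period of a time series is obtained by counting its cycles. We determine the accuracy of this method, and its relation to Yule's AR(2) fit, for linear processes whose spectral density has a peak of width $\delta\to0$. A transition occurs when $n\delta$ is of order $\log(1/\delta)$, where $n$ is the sample size. For $1\ll n\delta\ll\log(1/\delta)$ the estimated frequency is asymptotically Cauchy with scale $\delta$, so that more observations do not help. Above the transition it is asymptotically normal with variance $(1+b^2)\delta\log(1/\delta)/n$. At the transition it has an explicit infinitely divisible limit law. The short range dependence enters only through the number $b$, which is the normalized bias of the best AR(2) approximation. The innovation distribution does not enter. We also obtain the joint limit law of the numbers of sign changes and turning points, and the limit law for roots on the unit circle.
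\end{abstract}

\section{Introduction}

Many methods are available for estimating the period of an oscillating time series; see Quinn and Hannan \cite{QH}. The most elementary one divides the length of the record by the number of cycles in it. For zero mean observations $X_0,\ldots,X_n$, this amounts to estimating the frequency by
\begin{equation}\label{eq.count}
\check\lambda_n=\frac{\pi D_n}{n},\qquad D_n=\sum_{t=1}^n\one\{X_{t-1}X_t<0\}.
\end{equation}
One may also count local maxima and minima. Kendall \cite{Ken} discussed such measures of the period for autoregressive series, and Kedem \cite{Ked} gives a systematic account.

The estimator (\ref{eq.count}) has been studied in two situations. The first is that of a fixed stationary process. Under short range dependence it is then asymptotically normal at rate $n^{-1/2}$; see Ho and Sun \cite{HS} for Gaussian and Wu \cite{Wu02} for linear processes. For a Gaussian process with lag one autocorrelation $\rho(1)$, its mean is given by the classical cosine formula
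\begin{equation}\label{eq.cos}
\E\check\lambda_n=\arccos\rho(1).
\end{equation}
The second situation is that of a second order autoregression with roots $e^{\pm i\lambda_0}$ on the unit circle. He and Kedem \cite{HK} showed that $\check\lambda_n$ then converges rapidly to $\lambda_0$ in mean square, and Cheng et al.\ \cite{Ch} considered higher orders.

Kreiss, Maouris and Paparoditis \cite{KMP} studied a class of processes which connects these two situations. For $\lambda_0\in(0,\pi)$, $\delta\in(0,1)$ and a stationary process $\{U_t\}$, let $\{X_t\}$ be the stationary solution of
\begin{equation}\label{eq.model}
X_t-2(1-\delta)\cos(\lambda_0)X_{t-1}+(1-\delta)^2X_{t-2}=U_t .
\end{equation}
Its spectral density
\[
f_\delta(\lambda)=\frac{f_U(\lambda)}{|1-(1-\delta)e^{-i(\lambda-\lambda_0)}|^2\,|1-(1-\delta)e^{-i(\lambda+\lambda_0)}|^2}
\]
has a peak of width $\delta$ at $\lambda_0$. Following Yule \cite{Yule}, they fit an AR(2) model, although $\{U_t\}$ need not be white noise. They show that the peak frequency $\lambda_{0,\delta}$ of the best fitting model tends to $\lambda_0$ as $\delta\to0$. For $\delta=n^{-\alpha}$ with $0<\alpha<1/3$, they bound the error in estimating $\lambda_{0,\delta}$ by $O_P(\sqrt{\delta/n})$.

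When the peak is this sharp, the cycles are plainly visible in a plot of the series. It is therefore natural to ask what the fit achieves that counting does not. Do the two methods estimate the same frequency, and how much accuracy is lost by counting? The aim of this paper is to answer these questions. The answer involves the number $b=\lim_{\delta\to0}(\lambda_{0,\delta}-\lambda_0)/\delta$, and is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Regime & Order of the fluctuations of $\check\lambda_n$ & Limit law\\ \hline
$n\delta\gg\log(1/\delta)$ & $\sqrt{\delta\log(1/\delta)/n}$ & normal with variance $1+b^2$\\
$n\delta\asymp\log(1/\delta)$ & $\delta$ & infinitely divisible with mean $b$\\
$1\ll n\delta\ll\log(1/\delta)$ & $\delta$ & standard Cauchy\\
$\delta=0$, started at rest & $\log(n)/n$ & tilted hyperbolic secant
\end{tabular}
\end{center}
In the stationary cases $\E\check\lambda_n=\lambda_{0,\delta}+o(\delta)$, whether or not the process is Gaussian. To our knowledge these limit laws for $\check\lambda_n$ are new even when $\{U_t\}$ is Gaussian white noise.

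In Section 2 we introduce $b$ and express the count as the winding angle of a process in the plane. Section 3 contains the limit theorems. Section 4 treats counts of maxima and comments on the sunspot series. All proofs are in Section 5.

We write $r=1-\delta$, $\zeta=e^{i\lambda_0}$, $w=r\zeta$ and $L=\frac12\log(1/\delta)$. The autocovariances of $\{U_t\}$ and $\{X_t\}$ are $\gamma_U$ and $\gamma_\delta$, and $\rho_\delta=\gamma_\delta/\gamma_\delta(0)$. Arguments, logarithms and powers of complex numbers are principal values, and $\Arg(z/z')=0$ if $zz'=0$. Convergence in distribution is denoted by $\Rightarrow$. Constants $C$ do not depend on $n$, $t$ or $\delta$.

\section{The Cycle Count and the Best AR(2) Approximation}

The distribution of signs is not determined by moments of low order, so some structure is needed. We impose the following condition throughout.

\begin{assumption}\label{as.1}
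$U_t=\sum_{j\ge0}c_j\ve_{t-j}$, where the $c_j$ are real, $\sum_jj|c_j|<\infty$ and $f_U(\lambda_0)>0$. The $\ve_t$ are i.i.d.\ with mean zero, variance one, a bounded density and finite moments of all orders.
\end{assumption}

\noindent{\bf Remark.} Every Gaussian process satisfying Assumptions 1 and 2 of \cite{KMP} is covered. Indeed, if $f_U>0$ and $\sum_h|h||\gamma_U(h)|<\infty$, then the Wold coefficients satisfy $\sum_jj|c_j|<\infty$; see Brillinger \cite[Section 3.8]{Br}. Nonlinear processes $\{U_t\}$ are not covered. On the other hand, $f_U$ may vanish away from $\lambda_0$, and we use this in Section 4.

\medskip
Define
\begin{equation}\label{eq.b}
b=-\frac{1}{\pi f_U(\lambda_0)}\sum_{h=1}^\infty\gamma_U(h)\sin(h\lambda_0).
\end{equation}
This number is zero for white noise. Let $(a_{1,\delta},a_{2,\delta})$ minimize $\E(X_t-a_1X_{t-1}-a_2X_{t-2})^2$, and let $\lambda_{0,\delta}=\arccos\{a_{1,\delta}(1-a_{2,\delta})/(-4a_{2,\delta})\}$ be the peak frequency of this AR(2) model.

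\begin{lemma}\label{le.fit}
As $\delta\to0$,
\begin{enumerate}
\item[(i)] $4\delta\sin^2(\lambda_0)\gamma_\delta(0)\to2\pi f_U(\lambda_0)$,
\item[(ii)] $\lambda_{0,\delta}=\arccos\rho_\delta(1)+O(\delta^2)=\lambda_0+b\delta+o(\delta)$.
\end{enumerate}
\end{lemma}

This elementary lemma identifies $b$ as the bias of the AR(2) fit, measured in units of the peak width. Phillips and Magdalinos \cite{PM} found the corresponding bias for a real root near one.

To describe the count, put $W_t=X_t-\bar wX_{t-1}$. By (\ref{eq.model}),
\begin{equation}\label{eq.W}
W_t=wW_{t-1}+U_t,\qquad \im W_t=r\sin(\lambda_0)X_{t-1}.
\end{equation}
Let $\alpha_t=\Arg\{W_t/(wW_{t-1})\}$. The next lemma is the Pr\"ufer representation familiar from Sturm's oscillation theory.

\begin{lemma}\label{le.wind}
Almost surely, $\big|\pi D_n-n\lambda_0-\sum_{t=2}^{n+1}\alpha_t\big|<\pi$.
\end{lemma}

Up to a bounded term, $n(\check\lambda_n-\lambda_0)$ is thus the angle through which $\zeta^{-t}W_t$ winds around the origin. The following heuristic picture explains the results below. This process takes steps of order one, and its typical modulus is $\delta^{-1/2}=e^L$. About once in $L/\delta$ steps it comes within distance of order one of the origin, and the oscillation of $X_t$ fades out. The behavior of the count depends on whether the record contains no such episode, a few, or many.

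\section{Limit Distributions of the Counting Estimator of Periodicity}

For $x\in[-\infty,\infty]$ let
\[
\Psi_b(x)=\frac{\tanh x-ib}{1-ib\tanh x}.
\]
Then $|\Psi_b|\le1+|b|$, $\Psi_b(\pm\infty)=\pm1$, and
\begin{equation}\label{eq.Taylor}
\Psi_b(x)=-ib+(1+b^2)x+ib(1+b^2)x^2+O(|x|^3)\qquad\mbox{as }x\to0.
\end{equation}
The basic result is an approximation of the characteristic function of the count.

\begin{proposition}\label{prop.cf}
Let $\delta=\delta_n\to0$, and let $v=v_n\to0$ be real with $n\delta v=O(1)$. Then
\[
\E\exp\{iv(\pi D_n-n\lambda_0)\}=\exp\{-n\delta v\,\Psi_b(Lv)\}+o(1).
\]
\end{proposition}

If $n\delta=O(1)$, the right hand side tends to one for every null sequence $v$. Hence $\check\lambda_n-\lambda_0=O_P(n^{-1})$, which is the order of the rounding error of a count. For longer records we also need a moment bound.

\begin{lemma}\label{le.mom}
For small $\delta$ and all $N\le20L/\delta$, we have $\E(\pi D_N-N\lambda_0)^4\le CL^4$.
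\end{lemma}

\begin{assumption}\label{as.2}
$\delta=\delta_n\to0$, $n\delta\to\infty$ and $n\delta/L\to s\in[0,\infty]$.
\end{assumption}

Our main result is the following.

\begin{theorem}\label{th.main}
Suppose that Assumptions \ref{as.1} and \ref{as.2} hold.
\begin{enumerate}
\item[(i)] If $s=0$, then $(\check\lambda_n-\lambda_0)/\delta$ converges in distribution to a standard Cauchy variable.
\item[(ii)] If $0<s<\infty$, then $(\check\lambda_n-\lambda_0)/\delta\Rightarrow\Xi_{s,b}$, where
\[
\E e^{iu\Xi_{s,b}}=\exp\Big\{-u\,\frac{\tanh(u/s)-ib}{1-ib\tanh(u/s)}\Big\}.
\]
\item[(iii)] If $s=\infty$, then $\var(\check\lambda_n)\sim(1+b^2)\delta\log(1/\delta)/n$ and
\[
\sqrt{\frac{n}{\delta\log(1/\delta)}}\,\big(\check\lambda_n-\E\check\lambda_n\big)\Rightarrow N(0,1+b^2).
\]
\item[(iv)] In all cases, $\E\check\lambda_n=\lambda_0+b\delta+o(\delta)=\lambda_{0,\delta}+o(\delta)$.
\end{enumerate}
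\end{theorem}

\noindent{\bf Remark.}
\begin{enumerate}
\item[(i)] Every sequence $\delta=n^{-\alpha}$ with $0<\alpha<1$ has $s=\infty$. Counting then estimates the same frequency as the AR(2) fit, up to $o(\delta)$. Its standard deviation is of exact order $n^{-(1+\alpha)/2}\sqrt{\log n}$, which exceeds the rate in \cite{KMP} only by the factor $\sqrt{\log n}$. For Gaussian processes with $n\delta^3=o(L)$, Lemma~\ref{le.fit} and (\ref{eq.cos}) allow centering at $\lambda_{0,\delta}$ in (iii).
\item[(ii)] The Cauchy density is also the limiting shape of the peak of $f_\delta$. For $s=0$, the estimator is therefore distributed asymptotically like a single draw from the normalized spectral density on $[0,\pi]$, although $n\delta\to\infty$. The bias $b\delta$ is then present in its mean but absent from its limit law.
\item[(iii)] By (\ref{eq.Taylor}), the first three cumulants of $\Xi_{s,b}$ are $b$, $2(1+b^2)/s$ and $6b(1+b^2)/s^2$. The laws of $s\Xi_{s,b}$ form a convolution semigroup in $s$, so $\Xi_{s,b}$ is infinitely divisible.
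\end{enumerate}

The same method gives the exact rate and the limit law in the unit root setting of \cite{HK}, with dependent errors.

\begin{theorem}\label{th.unit}
Let Assumption~\ref{as.1} hold, and let $X_t$ solve (\ref{eq.model}) for $t\ge1$ with $\delta=0$ and $X_0=X_{-1}=0$. Then $2n(\check\lambda_n-\lambda_0)/\log n$ converges in distribution to the law with density
\[
\frac{\exp(x\arctan b)}{2\sqrt{1+b^2}\,\cosh(\pi x/2)},\qquad x\in\R.
\]
\end{theorem}

In view of Lemma~\ref{le.wind}, the closest earlier results concern windings. The Cauchy law goes back to Spitzer \cite{Sp} for planar Brownian motion; for the Ornstein--Uhlenbeck process see Le Doussal et al.\ \cite{LEH} and Vakeroudis \cite{Va}. Theorem~\ref{th.main} shows that this diffusion approximation describes the count only as long as $n\delta=o(L)$. A logarithmic factor in the variance was found for smoothed Ornstein--Uhlenbeck processes; see \cite{LEH} and Buckley and Feldheim \cite{BF}. For $b=0$, the law in Theorem~\ref{th.unit} is the one B\'elisle \cite{Be} obtained for random walks with i.i.d.\ steps.

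Skewed winding laws were predicted by Drossel and Kardar \cite{DK} for walks around a chiral defect, with a model dependent parameter, and have been reported for chiral active particles \cite{act}. Here the skewness comes from serial dependence. Our proof identifies it with a mean signed area, a quantity known in rough path theory as the area anomaly; see Lopusanschi and Simon \cite{LS}. This is why it depends on second moments only.

\section{Counting Maxima, and the Sunspot Series}

The local maxima and minima of $X_t$ are the sign changes of $X_t-X_{t-1}$. More generally, let $g_1,\ldots,g_d$ be real polynomials with $g_k(\zeta)\neq0$, and let $B$ be the backshift operator. Then $g_k(B)X_t$ satisfies (\ref{eq.model}) and Assumption~\ref{as.1}, with $g_k(B)U_t$ in place of $U_t$. Let $\check\lambda_n^{(k)}$ and $b_k$ be the corresponding quantities (\ref{eq.count}) and (\ref{eq.b}). Such counts are the higher order crossings of \cite{Ked}. Their joint limit is at most two-dimensional.

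\begin{theorem}\label{th.joint}
Under Assumptions \ref{as.1} and \ref{as.2} with $s<\infty$,
\[
\delta^{-1}\big(\check\lambda^{(k)}_n-\lambda_0\big)_{k\le d}\Rightarrow(S+b_kT)_{k\le d}.
\]
If $s=0$, then $S$ is standard Cauchy and $T=0$. If $s>0$, then $\E e^{iuS+iyT}=\exp\{-u\Psi_{y/u}(u/s)\}$ for $u\neq0$. In that case $sT$ is distributed as the sum of a Poisson$(s)$ number of independent standard exponential variables.
\end{theorem}

For the filter $1-B$, the constant (\ref{eq.b}) is
\begin{equation}\label{eq.bprime}
b'=b+\frac{\gamma_U(0)}{2\pi f_U(\lambda_0)}\cot(\lambda_0/2).
\end{equation}
For $0<s<\infty$, the excess of turning points over sign changes, multiplied by $\pi/L$, therefore converges to the compound Poisson variable $(b'-b)sT$. For a pure AR(2) process, $b=0$ and $b'=\cot(\lambda_0/2)$. In the normal regime, counting maxima then introduces a bias of order $\delta$ and multiplies the variance by $1/\sin^2(\lambda_0/2)$.

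As an illustration, consider the model fitted in \cite{KMP} to 321 yearly sunspot numbers, with coefficients $1.386$ and $-0.691$. Regarded as a Gaussian AR(2) process, it has $\delta=0.169$, $\lambda_0=0.585$ and $n\delta/L\approx61$. This points to the normal regime, with $b'=3.32$ and a variance factor of about 12. The first order means in Theorem~\ref{th.main}(iv) are $0.585$ for sign changes and $1.145$ for turning points. The exact means given by (\ref{eq.cos}) are $0.610$ and $1.002$. The theory thus captures the large difference between the two counts, but at this value of $\delta$ it is only a rough guide.

\section{Technical Results and Proofs}

\noindent{\bf Proof of Lemma~\ref{le.fit}:}
The factor $|1-re^{-i(\lambda-\lambda_0)}|^{-2}$ is $2\pi/(1-r^2)$ times a Poisson kernel of total mass one. On $[0,\pi]$ the rest of $f_\delta$ converges uniformly to a continuous function with value $f_U(\lambda_0)/(4\sin^2\lambda_0)$ at $\lambda_0$. This gives (i). It also gives $\rho_\delta(h)\to\cos(h\lambda_0)$, and hence $a_{2,\delta}\to-1$.

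We have
\begin{equation}\label{eq.MA}
X_t=\sum_{k\ge0}r^k\,\frac{\sin((k+1)\lambda_0)}{\sin\lambda_0}\,U_{t-k}.
\end{equation}
Multiplying (\ref{eq.model}) by $X_{t-1}$ and taking expectations, we get
\[
(1+r^2)\gamma_\delta(1)-2r\cos(\lambda_0)\gamma_\delta(0)=\E U_tX_{t-1}\to-\pi bf_U(\lambda_0)/\sin\lambda_0 .
\]
Since $2r/(1+r^2)=1+O(\delta^2)$, part (i) yields $\rho_\delta(1)=\cos\lambda_0-b\delta\sin\lambda_0+o(\delta)$.

The minimal prediction error $\gamma_\delta(0)(1-\rho_\delta(1)^2)(1-a_{2,\delta}^2)$ is at most $\gamma_U(0)$, so $1+a_{2,\delta}=O(\delta)$. Finally, $a_{1,\delta}=\rho_\delta(1)(1-a_{2,\delta})$, and therefore
\[
\cos\lambda_{0,\delta}=\rho_\delta(1)\{1-(1+a_{2,\delta})^2/(4a_{2,\delta})\}=\rho_\delta(1)+O(\delta^2).
\]
This proves (ii). \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{le.wind}:}
If $c_j$ is the first nonzero coefficient, then $X_t-c_j\ve_{t-j}$ is independent of $\ve_{t-j}$. Hence $X_t\neq0$ almost surely. Let $\Theta_1=\Arg W_1$ and $\Theta_t=\Theta_{t-1}+\lambda_0+\alpha_t$, so that $\Theta_t$ is an argument of $W_t$. By (\ref{eq.W}), the points $W_t$ and $wW_{t-1}$ have the same nonzero imaginary part. Thus $\lfloor\Theta_t/\pi\rfloor=\lfloor(\Theta_{t-1}+\lambda_0)/\pi\rfloor$. This integer exceeds $\lfloor\Theta_{t-1}/\pi\rfloor$ by zero or one, and by one exactly when $\im W_t$ and $\im W_{t-1}$ have opposite signs. It follows that $D_n=\lfloor\Theta_{n+1}/\pi\rfloor-\lfloor\Theta_1/\pi\rfloor$. \hfill$\Box$

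\medskip
The remaining proofs require a decomposition of the winding angle and three lemmas. We treat the stationary case, with $\delta$ small, and the unit root case of Theorem~\ref{th.unit} together. Put $p_t=\delta$ in the first case and $p_t=1/t$ in the second. Let $\F_t=\sigma(\ve_j,j\le t)$ and $k_a(z)=(1+|z|)^{-a}$. Integrals $\int dz$ are taken with respect to Lebesgue measure on $\C$.

We use a variant of the Beveridge--Nelson decomposition; cf.\ Phillips and Solo \cite{PS}. Let $M=\lfloor1/\delta\rfloor$, with $M=\infty$ for $\delta=0$, and put
\[
c(\delta)=\sum_{j\le M}c_jw^{-j},\qquad d_m(\delta)=\frac1{c(\delta)}\sum_{j\le m}c_jw^{m-j}-w^m .
\]
For $j\le M$ we have $|w|^{-j}\le4$. Hence $c(\delta)\to c(0)$, and $|c(0)|^2=2\pi f_U(\lambda_0)>0$. Also, $|d_m(\delta)|\le C\sum_{j>m}|c_j|$ for $m\le M$, while $\sum_{m>M}|d_m(\delta)|\le C\delta^{-1}\sum_{j>M}|c_j|\to0$. So $d(\delta)\to d(0)$ in $\ell^1$. Define
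\[
R_t=\sum_{m\ge0}d_m(\delta)\ve_{t-m},\qquad Y_t=W_t/c(\delta)-R_t,\qquad z_t=wY_{t-1}.
\]
Comparing coefficients gives $R_t-wR_{t-1}=U_t/c(\delta)-\ve_t$. Hence
\begin{equation}\label{eq.Y}
Y_t=z_t+\ve_t,\qquad z_t=w^hz_{t-h}+\sum_{j=1}^hw^j\ve_{t-j},
\end{equation}
where $h<t$ in the unit root case. Note that $z_t$ is $\F_{t-1}$-measurable.

For $x=(x_1,x_2,x_3)\in\C^3$ let $|x|=\max_j|x_j|$, and let $P(x)$ be the closed polygon with successive vertices $0,x_1,x_2,x_3$. Put
\[
J(z,x)=\Arg\frac{z+x_1}{z}+\Arg\frac{z+x_2}{z+x_1}-\Arg\frac{z+x_2}{z+x_3}-\Arg\frac{z+x_3}{z}.
\]
For $-z\notin P(x)$, this is $2\pi$ times the index of $P(x)$ around $-z$. The integral of the index is the signed area of the polygon, so
\begin{equation}\label{eq.area}
|J(z,x)|\le4\pi\one\{|z|\le|x|\},\qquad\int J(z,x)\,dz=\pi\im(\bar x_1x_2+\bar x_2x_3).
\end{equation}
Now set
\[
{\bf x}_t=(wR_{t-1},\,\ve_t+R_t,\,\ve_t),\quad J_t=J(z_t,{\bf x}_t),\quad\beta_t=\Arg(Y_t/z_t),\quad\theta_t=\sum_{j=1}^t(\beta_j+J_j),
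\]
with $\theta_t=0$ for $t\le0$. If $\omega_t=\Arg\{(Y_t+R_t)/Y_t\}$, then $\beta_t+J_t=\alpha_t+\omega_{t-1}-\omega_t$. The proof of Lemma~\ref{le.wind} also applies in the unit root case, starting from $t=2$. In both cases, therefore,
\begin{equation}\label{eq.theta}
|\pi D_n-n\lambda_0-\theta_n|\le C.
\end{equation}

Write ${\bf x}_t=\sum_{j\ge0}{\bf a}_j(\delta)\ve_{t-j}$, so that ${\bf a}(\delta)\to{\bf a}(0)$ in $\ell^1$. For a summable sequence $a$ let $Q_t(a)=\sum_j|a_j|(1+|\ve_{t-j}|)$. Put $Q_t=Q_t({\bf a}(\delta))$, and note that $Q_t\ge1+|{\bf x}_t|\ge1+|\ve_t|$. From (\ref{eq.area}) and $|\beta_t|\le\pi\min(1,|\ve_t/z_t|)$ we obtain
\begin{equation}\label{eq.incr}
|J_t|\le CQ_t^3k_3(z_t),\qquad|\beta_t|+|J_t|\le\min\{5\pi,\,CQ_tk_1(z_t)\}.
\end{equation}

\begin{lemma}\label{le.dens}
Let $I$ be obtained from $\{1,\ldots,h\}$ by removing at most $k$ elements, and suppose that $h'=\min(h,M)\ge4k+12$. Then the characteristic function $\phi$ of $\sum_{j\in I}w^j\ve_{t-j}$ satisfies
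\[
|\phi(\xi)|\le e^{-h'|\xi|^2/C}\quad\mbox{for }|\xi|\le1,\qquad\int_{|\xi|>1}|\phi(\xi)|\,d\xi\le Ce^{-h'/C}.
\]
In particular, this sum has a density bounded by $C/h'$. The constants do not depend on $k$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{le.dens}:}
The characteristic function $\varphi$ of $\ve_0$ is square integrable and satisfies $|\varphi(x)|\le\exp\{-\min(x^2,1)/C\}$. For $j<M$, the linear map $\xi\mapsto(\langle\xi,w^j\rangle,\langle\xi,w^{j+1}\rangle)$ of $\R^2$ has a uniformly bounded inverse, because $\sin\lambda_0>0$. The characteristic function of $w^j\ve_{t-j}+w^{j+1}\ve_{t-j-1}$ is therefore bounded in $L^2(\R^2)$, and its modulus is at most $\exp\{-\min(|\xi|^2,1)/C\}$. The set $I\cap[1,h']$ contains at least $h'/4\ge3$ disjoint pairs $\{j,j+1\}$. Multiplying the pointwise bounds gives the first inequality. For the second, apply the Cauchy--Schwarz inequality to two pairs and the pointwise bound to the others. The density bound follows by Fourier inversion. \hfill$\Box$

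\medskip
By (\ref{eq.Y}) and Lemma~\ref{le.dens}, conditionally on any $k$ innovations, $z_t$ and $Y_t$ have densities bounded by $Cp_t$, provided $p_t$ is small enough depending on $k$. Let $Z\in\{z_t,Y_t\}$ and $g\ge0$. Expanding the product below, and conditioning on the innovations in each term, we get
\begin{equation}\label{eq.weight}
\E\Big[g(Z)\prod_{i=1}^kQ_t(a^{(i)})\Big]\le C_k\,p_t\,\|g\|_1\prod_{i=1}^k\|a^{(i)}\|_1 .
\end{equation}

For real $v$ and a random variable $V$ write
\[
\Et(V)=\E[e^{iv\theta_{t-1}}V],\qquad A_t=\pi^{-1}\Et(\one\{|z_t|\le1\})=O(p_t).
\]
In the next two lemmas, $o(\cdot)$ refers to $p_t+|v|\to0$, uniformly in $t\ge1$ in the stationary case. The first is a ratio limit statement in the spirit of Kallianpur and Robbins \cite{KR}.

\begin{lemma}\label{le.avg}
\begin{enumerate}
\item[(i)] Fix $m$ and let ${\bf e}=(\ve_t,\ldots,\ve_{t-m})$. If $g$ is measurable and $\int\E|g(z,{\bf e})|\,dz<\infty$, then
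\[
\Et(g(z_t,{\bf e}))=A_t\int\E g(z,{\bf e})\,dz+o(p_t).
\]
\item[(ii)] $\Et(J_t)=\frac\pi2\,b\,A_t+o(p_t)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{le.avg}:}
(i) After subtracting a multiple of $\one\{|z|\le1\}$, we may assume that the integral is zero. For $h\ge m$ let
\[
g_{h,\delta}(y)=\E g\Big(y+\sum_{j=1}^hw^j\ve_{t-j},\,{\bf e}\Big).
\]
Fix $h$. Since $\E|g(z_t,{\bf e})|=O(p_t)$ and the increments of $\theta$ are bounded, replacing $\theta_{t-1}$ by $\theta_{t-h-1}$ causes an error $O(h|v|p_t)$. Conditioning on $\F_{t-h-1}$ then gives, for small $p_t$,
\[
|\Et(g(z_t,{\bf e}))|\le\E|g_{h,\delta}(w^hz_{t-h})|+O(h|v|p_t)\le Cp_t\|g_{h,\delta}\|_1+O(h|v|p_t),
\]
with $C$ independent of $h$. Translations are continuous in $L^1$, so $g_{h,\delta}\to g_{h,0}$ in $L^1$ as $\delta\to0$. It remains to show that $\|g_{h,0}\|_1\to0$ as $h\to\infty$.

We have $g_{h,0}(y)=\E g_{m,0}(y+\Sigma_h)$, where $\Sigma_h=\sum_{j=m+1}^h\zeta^j\ve_{t-j}$ and $\int g_{m,0}=0$. This averaging is a contraction of $L^1$. We may thus assume that $g_{m,0}$ is bounded, with compact support and integral zero. Its Fourier transform is then $O(\min(|\xi|,1))$. Plancherel's identity and Lemma~\ref{le.dens} give $\|g_{h,0}\|_2=O(1/h)$. Splitting the integral at $|y|=h^{3/4}$, we obtain
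\[
\|g_{h,0}\|_1=O(h^{-1/4})+O\big({\rm P}(|\Sigma_h|>h^{3/4}/2)\big)\to0.
\]

(ii) Let ${\bf x}_t^m=\sum_{j\le m}{\bf a}_j(0)\ve_{t-j}$ and $\eta\in(0,1)$. Suppose first that $|{\bf x}_t-{\bf x}_t^m|\le\eta$. By homotopy invariance of the index, $J_t=J(z_t,{\bf x}_t^m)$ unless $-z_t$ is within distance $\eta$ of $P({\bf x}_t^m)$. This neighborhood has area at most $C\eta(1+|{\bf x}_t^m|)$. Conditioning on ${\bf e}$ shows that $-z_t$ falls into it with probability at most $C\eta p_t$.

If $|{\bf x}_t-{\bf x}_t^m|>\eta$, we use the bound
\[
|J_t-J(z_t,{\bf x}_t^m)|\le C\eta^{-1}|{\bf x}_t-{\bf x}_t^m|(1+|{\bf x}_t|+|{\bf x}_t^m|)^3k_3(z_t)
\]
and (\ref{eq.weight}). Together, the two cases give
\[
\limsup_{p_t\to0}\ p_t^{-1}\E|J_t-J(z_t,{\bf x}_t^m)|\le C\eta+C\eta^{-1}\sum_{j>m}|{\bf a}_j(0)|,
\]
with $C$ independent of $m$ and $\eta$. Apply (i) to $J(z_t,{\bf x}^m_t)$, and let $m\to\infty$ and then $\eta\to0$. By (\ref{eq.area}),
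\[
\Et(J_t)=\pi A_t\,\E\im(\bar x_1x_2+\bar x_2x_3)+o(p_t),
\]
where $x$ is ${\bf x}_t$ evaluated at $\delta=0$.

Write $c=c(0)$. Then $x_1=-c^{-1}\sum_{k\ge1}\ve_{t-k}\sum_{j\ge k}c_j\zeta^{k-j}$, $x_2=x_1+U_t/c$ and $x_3=\ve_t$. Consequently,
\[
\E\im(\bar x_1x_2)=-\frac1{|c|^{2}}\sum_{1\le k\le j}c_kc_j\sin((j-k)\lambda_0),\qquad
\E\im(\bar x_2x_3)=\im\frac{c_0}{\bar c}=-\frac{c_0}{|c|^{2}}\sum_{j\ge0}c_j\sin(j\lambda_0).
\]
The sum of these two terms is $-|c|^{-2}\sum_{h\ge1}\gamma_U(h)\sin(h\lambda_0)=b/2$. \hfill$\Box$

\begin{lemma}\label{le.step}
Let $F_t^\pm=\E[e^{iv\theta_t}|Y_t|^{\pm v}]$, where $0<|v|\le1/4$. There are uniformly bounded numbers $\kappa_t^\pm$ such that
\[
F_t^\pm-r^{\pm v}F_{t-1}^\pm=\pm\frac\pi2\,v(1\pm ib)A_t+v(\kappa_t^\pm-\kappa_{t-1}^\pm)+o(|v|p_t).
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{le.step}:}
The statement for $F^-$ follows from that for $F^+$ by changing the sign of $v$ and taking complex conjugates. Let $\ell_v(y)=\{(1+y)^v-1\}/v$ and $\ell_0(y)=\Log(1+y)$, and put $H_v(z)=|z|^v\,\E\ell_v(\ve_0/z)$. Since $|Y_t|^ve^{iv\beta_t}=|z_t|^v(1+\ve_t/z_t)^v$ and $|z_t|=r|Y_{t-1}|$,
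\begin{equation}\label{eq.step}
F_t^+-r^vF_{t-1}^+=v\,\Et(H_v(z_t))+\Et\big(|Y_t|^ve^{iv\beta_t}(e^{ivJ_t}-1)\big).
\end{equation}
The variable in the last term differs from $ivJ_t$ by at most
\[
Cv^2(|Y_t|+|Y_t|^{-1})\one\{|Y_t|\le2Q_t\}\le Cv^2Q_t^4|Y_t|^{-1}k_2(Y_t).
\]
By (\ref{eq.weight}) and Lemma~\ref{le.avg}(ii), that term equals $\frac\pi2ivbA_t+o(|v|p_t)$.

Consider next $H_v$. Uniformly in $|v|\le1/4$ and $y\ne-1$,
\[
|\ell_v(y)|\le C\big(|1+y|^{1/2}+|1+y|^{-1/2}\big),\qquad
\big|\ell_v(y)-y-\tfrac{v-1}2y^2\big|\le C|y|^3\big(1+|1+y|^{-1/2}\big).
\]
As $\ve_0$ has a bounded density, $\sup_z\E|z+\ve_0|^{-3/4}<\infty$. Moreover, $|1+\ve_0/z|^{-1}\le1+|\ve_0|/|z+\ve_0|$. H\"older's inequality thus gives $\sup_z\E|\ve_0|^3|1+\ve_0/z|^{-1/2}<\infty$. Define
\[
q_v(z)=\bar z^2(1+|z|^2)^{v/2-2},\qquad G_v=H_v-\tfrac{v-1}2\,q_v .
\]
Using $\E\ve_0=0$ and $\E\ve_0^2=1$, we conclude that
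\begin{equation}\label{eq.G}
|G_v(z)|\le C|z|^{-3/4}\ \mbox{ for }|z|\le1,\qquad|G_v(z)|\le C|z|^{v-3}\ \mbox{ for }|z|\ge1.
\end{equation}
By dominated convergence, $G_v\to G_0$ in $L^1$ as $v\to0$. On the circle $|z|=\varrho$ the mean of $q_0$ is zero. The mean of $\Log(1+\ve_0/z)$ is $\log^+(|\ve_0|/\varrho)$, by Jensen's formula and symmetry under conjugation. Hence
\[
\int G_0\,dz=\E\int_0^{|\ve_0|}2\pi\varrho\log(|\ve_0|/\varrho)\,d\varrho=\frac\pi2 .
\]
With $\sigma_t=\Et(q_v(z_t))$, Lemma~\ref{le.avg}(i) and (\ref{eq.weight}) now give
\begin{equation}\label{eq.H}
\Et(H_v(z_t))=\tfrac\pi2A_t+\tfrac{v-1}2\,\sigma_t+o(p_t).
\end{equation}

The function $q_0$ is not integrable, and we use the rotation to deal with $\sigma_t$. Since $q_v(\zeta y)=\zeta^{-2}q_v(y)$, we have $\zeta^2\sigma_{t+1}=\E[e^{iv\theta_t}q_v(rY_t)]$. Note that $|q_v|\le Ck_{7/4}$ and $|\nabla q_v|\le Ck_{11/4}$. We make three replacements in this expectation.
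\begin{enumerate}
\item[(a)] Replacing $rY_t$ by $Y_t$ costs at most $C\delta\,\E k_{7/4}(Y_t)\le C\delta p_t^{1/2}=o(p_t)$.
\item[(b)] By (\ref{eq.incr}), replacing $\theta_t$ by $\theta_{t-1}$ costs at most $C|v|\E[Q_t^2k_{11/4}(Y_t)]=O(|v|p_t)$.
\item[(c)] Replacing $Y_t$ by $z_t$ costs $\Et(\widetilde G_v(z_t))$, where $\widetilde G_v(z)=\E q_v(z+\ve_0)-q_v(z)$. Here $|\widetilde G_v|\le Ck_{11/4}$, so $\widetilde G_v\to\widetilde G_0$ in $L^1$. Also $\int\widetilde G_0=0$, because $\nabla q_0$ is integrable with integral zero. By Lemma~\ref{le.avg}(i) the cost is $o(p_t)$.
\end{enumerate}
Thus $\zeta^2\sigma_{t+1}=\sigma_t+o(p_t)$. Since $\zeta^2\neq1$, this can be written as
\[
\sigma_t=\frac{\zeta^2}{1-\zeta^2}(\sigma_{t+1}-\sigma_t)+o(p_t).
\]
The $\sigma_t$ are bounded, so the assertion follows from (\ref{eq.step}) and (\ref{eq.H}). \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop.cf}:}
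Let $\chi_t=\E e^{iv\theta_t}$. The variable $\sqrt\delta\,Y_t$ has a bounded density and a bounded second moment, so $\E\big||\sqrt\delta\,Y_t|^{\pm v}-1\big|\le C|v|$. Hence
\[
F_t^\pm=e^{\pm vL}\{\chi_t+O(|v|)\}.
\]
We choose the combination of $F_t^+$ and $F_t^-$ in which the unknown term $A_t$ of Lemma~\ref{le.step} cancels. Put
\[
\Gamma_t=(1-ib)F_t^++(1+ib)F_t^-,\qquad K=2\cosh(vL)-2ib\sinh(vL).
\]
Then $|K|\ge e^{|v|L}$, and so $\Gamma_t/K=\chi_t+O(|v|)$. Furthermore, $r^{\pm v}=1\mp\delta v+O(\delta^2|v|)$ and
\[
(1-ib)e^{vL}-(1+ib)e^{-vL}=K\Psi_b(vL).
\]
Summing the identities of Lemma~\ref{le.step} and dividing by $K$, we obtain
\[
\chi_t=1-\delta v\Psi_b(vL)\sum_{j=0}^{t-1}\chi_j+O(|v|)+o(n\delta|v|)
\]
uniformly in $t\le n$. Since $n\delta v=O(1)$, the discrete Gronwall inequality gives
\[
\chi_n=\{1-\delta v\Psi_b(vL)\}^n+o(1)=\exp\{-n\delta v\Psi_b(vL)\}+o(1).
\]
The assertion follows from (\ref{eq.theta}). \hfill$\Box$

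\medskip
\noindent{\bf Proof of Lemma~\ref{le.mom}:}
We first show that
\begin{equation}\label{eq.occ}
\Big\|\sum_{t=1}^NQ_t^4k_3(z_t)\Big\|_4\le CL,\qquad\Big\|\sum_{t=1}^NQ_t^4k_2(z_t)\Big\|_4\le CL^2 .
\end{equation}
Let $0=t_0<t_1\le\cdots\le t_4\le N$. The product $\prod_{i=1}^4Q_{t_i}^4$ is a weighted sum, with bounded total weight, of products of sixteen factors $1+|\ve_j|$. In each term, condition on these innovations. Then integrate out the other innovations with index in $[t_{i-1},t_i)$, successively for $i=4,3,2,1$.

Put $p(h)=\delta+(1+h)^{-1}$. By (\ref{eq.Y}) and Lemma~\ref{le.dens}, the factor $k_3(z_{t_i})$ contributes at most $Cp(t_i-t_{i-1})$; for bounded gaps this is trivial. The factor $k_2(z_{t_i})$ contributes at most $CLp(t_i-t_{i-1})$, because $k_2\le\delta$ outside the disc $|z|\le\delta^{-1/2}$ and has integral $O(L)$ over it. Since $\sum_{h=0}^Np(h)\le CL$, this proves (\ref{eq.occ}).

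Now $\E(\beta_t|\F_{t-1})=\im H_0(z_t)$, so
\[
\theta_N=\sum_{t=1}^N\{\beta_t-\E(\beta_t|\F_{t-1})\}+\sum_{t=1}^N\{J_t+\im G_0(z_t)\}-\frac12\im\sum_{t=1}^Nq_0(z_t).
\]
The first sum is a martingale whose squared increments are at most $CQ_t^2k_2(z_t)$. By Burkholder's inequality and (\ref{eq.occ}), its $L^4$ norm is $O(L)$. The terms of the second sum are at most $CQ_t^3k_3(z_t)$ in modulus, by (\ref{eq.incr}), (\ref{eq.G}) and the boundedness of $\im G_0$. For the third sum, $|\nabla q_0|\le Ck_3$ implies
\[
|\zeta^2q_0(z_{t+1})-q_0(z_t)|=|q_0(r(z_t+\ve_t))-q_0(z_t)|\le C\delta+CQ_t^4k_3(z_t).
\]
Summation gives $|\zeta^2-1|\,|\sum_tq_0(z_t)|\le C\{1+N\delta+\sum_tQ_t^4k_3(z_t)\}$. The lemma follows from (\ref{eq.occ}) and (\ref{eq.theta}). \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th.main}:}
For (i) and (ii), take $v=u/(n\delta)$ in Proposition~\ref{prop.cf}. The characteristic function of $(\check\lambda_n-\lambda_0)/\delta$ converges to $e^{-|u|}$ if $s=0$, and to $\exp\{-u\Psi_b(u/s)\}$ if $0<s<\infty$. Both limits are continuous, so L\'evy's continuity theorem applies.

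From now on let $N=\lceil8L/\delta\rceil$. By Lemma~\ref{le.mom}, the first two moments converge in (ii) for the sample sizes $N$ and $2N$. With (\ref{eq.Taylor}) this gives
\begin{equation}\label{eq.moments}
\E\check\lambda_N=\lambda_0+b\delta+o(\delta),\qquad\var(\pi D_{jN}/L)\to16j(1+b^2)\quad\mbox{for }j=1,2.
\end{equation}
For given $\delta$, the mean of $\check\lambda_n$ does not depend on the sample size. Together with Lemma~\ref{le.fit}, this proves (iv).

For (iii), let $I_i=((i-1)N,iN]$ and
\[
V_i=\frac\pi L\sum_{t\in I_i}\big(\one\{X_{t-1}X_t<0\}-{\rm P}(X_0X_1<0)\big),\qquad V_i^*=\E(V_i\,|\,\ve_t,\ t\in I_{i-1}\cup I_i).
\]
Both sequences are stationary and bounded in $L^4$, and the second is 1-dependent. We compare them by coupling and martingale projections, as in Wu \cite{Wu05}.

Write $X_t=\sum_m\psi_m\ve_{t-m}$ and $\tau_k^2=\sum_{m=(k-1)N}^{(k+1)N}\psi_m^2$. By (\ref{eq.MA}), $|\psi_m|\le C\sum_{j\le m}|c_j|r^{m-j}$. Since $r^{N/2}\le\delta^2$, Minkowski's inequality gives
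\begin{equation}\label{eq.tau}
\sum_{k\ge2}\tau_k\le\frac{C}{\sqrt\delta}\sum_j|c_j|r^{(N-j)_+}\le\frac{C}{\sqrt\delta}\Big(\delta^2+\sum_{j>N/2}|c_j|\Big)\le\frac{C}{N\sqrt\delta}.
\end{equation}
By (\ref{eq.tau}) and Lemma~\ref{le.fit}(i), $\sum_{m<N}\psi_m^2\ge1/(C\delta)$. If independent real variables have densities bounded by $K_0$, then a linear combination of them whose coefficient vector has Euclidean norm one has a density bounded by $\sqrt2K_0$; see Rudelson and Vershynin \cite[Theorem 1.2]{RV}. So for $t\ge0$, the conditional density of $X_t$ given $\F_{-N}$ is at most $C\sqrt\delta$.

Let $\mathcal K\subset\{2,3,\ldots\}$. Replace the innovations in the blocks $I_{1-k}$, $k\in\mathcal K$, by independent copies, and denote the resulting variables by $X_t'$ and $V_1'$. Let $\mathcal G$ be generated by $\F_{-N}$ and the copies. The difference $X_t-X_t'$ is $\mathcal G$-measurable. Hence, for $0\le t\le N$, the conditional probability that $X_t$ and $X_t'$ have different signs is at most $C\sqrt\delta\,|X_t-X_t'|$. It follows that
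\begin{equation}\label{eq.couple}
\big\|\E(|V_1-V_1'|\,|\,\mathcal G)\big\|_2\le\frac{CN\sqrt\delta}{L}\sum_{k\in\mathcal K}\tau_k .
\end{equation}
For $\mathcal K=\{2,3,\ldots\}$ we have $V_1-V_1^*=\E(V_1-V_1'|\F_N)$. By (\ref{eq.tau}) and (\ref{eq.couple}), $\|V_1-V_1^*\|_1\le C/L$. The $L^4$ bound then gives $\|V_1-V_1^*\|_2\to0$.

Next let $\mathcal P_j=\E(\cdot|\F_{jN})-\E(\cdot|\F_{(j-1)N})$. For $\mathcal K=\{k\}$ we have $\mathcal P_{1-k}V_1=\E(V_1-V_1'|\F_{(1-k)N})$ and $\mathcal P_{1-k}V_1^*=0$. Hence $\sum_{k\ge2}\|\mathcal P_{1-k}(V_1-V_1^*)\|_2\le C/L$. Put $\nu=\lfloor n/N\rfloor$, which tends to infinity. By orthogonality of martingale differences,
\[
\Big\|\sum_{i=1}^\nu(V_i-V_i^*)\Big\|_2\le\sqrt\nu\sum_{k\ge0}\|\mathcal P_{1-k}(V_1-V_1^*)\|_2\le\sqrt\nu\,\big(2\|V_1-V_1^*\|_2+C/L\big)=o(\sqrt\nu).
\]
By (\ref{eq.moments}),
\[
\var(V_1^*)+2\cov(V_1^*,V_2^*)=\var(V_1+V_2)-\var(V_1)+o(1)\to16(1+b^2).
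\]
A centered, rowwise 1-dependent array with bounded fourth moments satisfies the central limit theorem if the variance of its row sums, divided by the row length, has a positive limit; see Berk \cite{Berk}. Thus $\nu^{-1/2}\sum_{i\le\nu}V_i\Rightarrow N(0,16(1+b^2))$, and the variances converge. By Lemma~\ref{le.mom}, the incomplete last block contributes $O(L)$ to $\pi(D_n-\E D_n)$ in $L^2$. Since $16\nu L^2\sim n\delta\log(1/\delta)$, assertion (iii) follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th.unit}:}
Let $v=2u/\log n$ and $t_0=\lceil\sqrt{\log n}\,\rceil$, and define $\chi_t$ and $\Gamma_t$ as in the proof of Proposition~\ref{prop.cf}. Now $r=1$, so Lemma~\ref{le.step} gives
\[
\Gamma_n-\Gamma_{t_0}=O(|v|)+o(|v|\log n)=o(1).
\]
For large $t$, the variable $Y_t/\sqrt t$ has a bounded density and a bounded second moment. Hence $F_t^\pm=t^{\pm v/2}\{\chi_t+O(|v|)\}$. As $|v\theta_{t_0}|\le5\pi|v|t_0\to0$, we get $\Gamma_{t_0}\to2$. Also $\Gamma_n=2(\cosh u-ib\sinh u)\chi_n+o(1)$. Therefore
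\[
\chi_n\to\frac1{\cosh u-ib\sinh u}=\frac{(1+b^2)^{-1/2}}{\cosh(u-i\arctan b)}.
\]
The identity $\int_\R e^{iux}\{2\cosh(\pi x/2)\}^{-1}dx=1/\cosh u$ holds for $|\im u|<\pi/2$. So the limit is the characteristic function of the stated density, and (\ref{eq.theta}) completes the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th.joint} and of (\ref{eq.bprime}):}
The process $U_t-U_{t-1}$ has spectral density $(2-2\cos\lambda)f_U(\lambda)$ and autocovariances $\gamma'(h)=2\gamma_U(h)-\gamma_U(h-1)-\gamma_U(h+1)$. Shifting indices gives
\[
\sum_{h\ge1}\gamma'(h)\sin(h\lambda_0)=(2-2\cos\lambda_0)\sum_{h\ge1}\gamma_U(h)\sin(h\lambda_0)-\gamma_U(0)\sin\lambda_0 ,
\]
and (\ref{eq.bprime}) follows.

The process $Y_t=\sum_{j\ge0}w^j\ve_{t-j}$ is the same for all filters, and so is $\beta_t$. Let $u_1,\ldots,u_d$ be real with $u=\sum_ku_k\neq0$, and put $y=\sum_ku_kb_k$. Then
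\[
\sum_k\frac{u_k}u\,\theta_t^{(k)}=\sum_{j=1}^t\Big(\beta_j+\sum_k\frac{u_k}u\,J_j^{(k)}\Big).
\]
Take this process as $\theta_t$, the inner sum as $J_j$, and $\sum_kQ_t^{(k)}$ as $Q_t$. The bounds (\ref{eq.incr}) remain valid up to constants, and $J_t=0$ for $|z_t|>Q_t$. The proof of Lemma~\ref{le.avg} uses only that $\theta_t$ is adapted with bounded increments. It therefore applies to each $J_t^{(k)}$ and gives $\Et(J_t)=\frac\pi2(y/u)A_t+o(p_t)$. The proofs of Lemma~\ref{le.step} and Proposition~\ref{prop.cf} now apply with $y/u$ in place of $b$.

Hence the joint characteristic function at $(u_1,\ldots,u_d)$ converges to $\exp\{-u\Psi_{y/u}(u/s)\}$, which is $e^{-|u|}$ for $s=0$. The vectors are tight by Theorem~\ref{th.main}, and the points with $u\ne0$ are dense. So the vectors converge in distribution.

For the two filters $1$ and $1-B$ we have $b'\neq b$. Their joint limit can thus be written as $(S+bT,S+b'T)$, and this defines a pair $(S,T)$ with the stated characteristic function. The general limit then has the law of $(S+b_kT)_{k\le d}$. Finally, for $s>0$, letting $u\to0$ gives
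\[
\E e^{iyT}=\exp\Big\{s\Big(\frac1{1-iy/s}-1\Big)\Big\},
\]
which is the stated compound Poisson law. \hfill$\Box$

\end{document}
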